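# Scalable Private Margin Classification via Triply Stochastic Gradients

Claude

*Autonomous unpublished manuscript*

## Abstract

Margin guarantees allow a differentially private classifier to be accurate in any dimension, but the known algorithms are slow. For shift-invariant kernels, the algorithm of Bassily, Mohri and Suresh takes $\tilde O(m^3d)$ time on $m$ examples in $\mathbb R^d$. They asked at COLT 2022 whether their linear and kernel guarantees can be reached faster. We answer this question with a private triply stochastic gradient algorithm, called PTSG. Each iteration draws one fresh random feature and releases one noisy scalar. With $R$ denoting the inverse normalized margin, PTSG runs in $\tilde O(\varepsilon mdR^2)$ time for shift-invariant kernels and in $\tilde O(\varepsilon m(d+R^2))$ time for radial kernels. A companion algorithm for linear predictors takes $O(\varepsilon md)$ time. The excess term of the guarantee also improves, from $\tilde O(R/\sqrt{\varepsilon m})$ to $\tilde O(R^2/(\varepsilon m))$. We prove that this term and the number of feature evaluations are both optimal up to logarithmic factors.

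## 1 Introduction

| Reference | Predictors | Privacy | Excess term | Training time |
|---|---|---|---|---|
| [Bassily et al., 2022a] | Linear | $(\varepsilon,\delta)$ | $R/\sqrt{\varepsilon m}$ | $md+\varepsilon m^2$ |
| [Bassily et al., 2022a] | Shift-invariant kernel | $(\varepsilon,\delta)$ | $R/\sqrt{\varepsilon m}$ | $m^3d$ |
| Theorem 2 | Shift-invariant kernel | $(\varepsilon,\delta)$ | $R^2/(\varepsilon m)$ | $\varepsilon mdR^2$ |
| Theorem 3 | Radial kernel | $(\varepsilon,\delta)$ | $R^2/(\varepsilon m)$ | $\varepsilon m(d+R^2)$ |
| Theorems 2, 3 | Both kernel classes | $(\varepsilon,0)$ | $R^3/(\varepsilon m)$ | As above |
| Theorem 4 | Linear | $(\varepsilon,\delta)$ | $R^2/(\varepsilon m)$ | $\varepsilon md$ |

*Table 1: Private algorithms whose test error is at most the best empirical hinge loss plus an excess term. Logarithmic factors are omitted. All the guarantees are vacuous unless $R^2\le\varepsilon m$.*

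Differential privacy (DP) is the standard requirement for learning from sensitive data, and its statistical cost usually grows with the dimension. Kernel classifiers work in spaces of infinite dimension, so they need guarantees that depend on the margin instead. Bassily et al. [2022a] gave such guarantees for linear and shift-invariant kernel predictors, without assuming separable data.

Their algorithms are expensive. The kernel algorithm approximates every kernel entry to accuracy about $1/m$, which takes about $m^2$ random features per example. The first of the two open problems in [Bassily et al., 2022b] asks for essentially the same guarantees with a running time that depends more favorably on $m$ and $d$. Table 1 compares their results with ours.

Outside privacy, kernel machines can be scaled by doubly stochastic gradients (DSG) [Dai et al., 2014], which draw a fresh random feature in every iteration and store only its coefficient. Geng et al. [2019] added a third source of randomness to obtain triply stochastic gradients (TSG) for semi-supervised SVMs. Their iterate may leave the reproducing kernel Hilbert space (RKHS). They therefore pair it with a twin inside the RKHS, and prove a stationarity bound together with a pointwise bound on the distance between the two. This design suits privacy well. The model depends on the data only through a list of scalars, and privacy noise is one more centered perturbation of each scalar.

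Two obstacles prevent a direct application. **1) Drift from the twin:** The existing bound on the squared distance grows as $\gamma^2T$ for step size $\gamma$ and $T$ iterations. Reaching a predictor of norm $R$ with this bound takes order $R^4$ iterations, and every iteration spends privacy. **2) High precision:** The excess term tends to zero with $m$. Approximating the predictions to that precision makes the number of features grow with $m$.

We remove the first obstacle by feeding the stationarity bound back into the bound on the twin. The distance then stays small at a constant step size, and $O(R^2)$ iterations give constant precision. We remove the second by showing that constant precision is enough, once the method is combined with smooth boosting and a privately chosen threshold.

**Novelties.** The paper makes three contributions.

1. We settle the running-time problem of [Bassily et al., 2022b] for both linear and kernel predictors. For a fixed margin, the time is linear in $m$ and $d$ up to logarithms, and the error guarantee is stronger than the one requested.
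2. We construct pairwise independent Fourier features that can be evaluated by fast transforms. For radial kernels, they reduce the cost per example from $\tilde O(dR^2)$ to $\tilde O(d+R^2)$.
3. We prove that the number of feature evaluations is nearly optimal, even among non-private learners.

## 2 Related Works

We review private margin classifiers and the scalable methods on which we build.

**Private Margin Classifiers.** For separable linear problems, Nguyen et al. [2020] obtained error $\tilde O(R^2/(\varepsilon m))$, and Bun et al. [2020] gave a learner based on private smooth boosting. Wang et al. [2025] extended the fast rate to linear problems with outliers. Dimension-independent bounds of order $m^{-1/2}$ for Lipschitz generalized linear losses appear in [Jain and Thakurta, 2014; Arora et al., 2022]. Private kernel machines with a fixed set of random features go back to [Chaudhuri et al., 2011; Rubinstein et al., 2012]. The closest work is [Bassily et al., 2022a]. It also contains a pure DP algorithm for the zero-one margin loss, which is not computationally efficient. We know of no earlier private kernel method that attains their hinge guarantee in time nearly linear in $m$.

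**Scalable Kernel Methods.** Random Fourier features are due to Rahimi and Recht [2007]. The fresh features and the twin come from [Dai et al., 2014], and their combination with a stationarity analysis comes from [Geng et al., 2019]. Our fast features are related to Fastfood [Le et al., 2013] and TensorSketch [Pham and Pagh, 2013], and use the randomized Hadamard transform of Ailon and Chazelle [2006].

**Boosting and Thresholds.** Our outer loop uses capped exponential weights, whose low sensitivity was exploited in [Hsu et al., 2014; Bun et al., 2020]. Cotter et al. [2013] used randomized classification to tolerate constant errors in the predictions of an SVM. Our threshold step rests on the same observation.

## 3 Preliminaries

This section states the learning problem, the feature model and the standard results that we use.

### 3.1 Private Margin Formulation

The sample $S$ consists of $m$ i.i.d. examples $(x_i,y_i)$ with $y_i\in\{\pm1\}$. An algorithm $\mathcal A$ is $(\varepsilon,\delta)$-DP if
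$$\Pr[\mathcal A(S)\in E]\le e^\varepsilon\Pr[\mathcal A(S')\in E]+\delta$$
for every event $E$ and all $S,S'$ that differ in one example. The case $\delta=0$ is called pure DP.

Let $k$ be a kernel with RKHS $\mathcal H$, and let $H(z)=(1-z)_+$ be the hinge loss. Define
$$L^*=\min_{\|u\|_{\mathcal H}\le R}\frac1m\sum_{i=1}^mH(y_iu(x_i)).$$
In unnormalized terms, $R$ is the norm bound times the radius of the data, divided by the confidence margin. Write $\mathrm{err}(\psi)=\Pr[\psi(x)\ne y]$. The guarantee of Bassily et al. [2022a] is that, with probability $1-\beta$,
$$\mathrm{err}(\hat\psi)\le L^*+\tilde O\big(R/\sqrt{\varepsilon m}\big).\tag{1}$$

Throughout, $R\ge1$, $\varepsilon\le1$, $\varepsilon m\ge8$, $\beta\le1/2$ and $\Lambda=\log(m/\beta)$. We fix a constant $\nu\in(0,1/25]$. Constants in $O(\cdot)$ depend only on $\nu$. Arithmetic, elementary functions, scalar random draws and access to a data entry have unit cost.

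### 3.2 Random Feature Approximation

A random feature representation of $k$ has the form $k(x,x')=\mathbb E_{\omega\sim\mathbb P}[\phi_\omega(x)\phi_\omega(x')]$. By Bochner's theorem, every continuous shift-invariant kernel with $k(x,x)=1$ has one, with features $\sqrt2\cos(\langle w,x\rangle+\vartheta)$. As usual, we assume that $w$ can be sampled in $O(d)$ time.

We call $k$ *radial* if $k(x,x')=\mathbb E_s\exp(-s^2\|x-x'\|^2/2)$ for a random scale $s$ that we can sample. The Gaussian, Matérn and rational quadratic kernels are examples.

### 3.3 Standard Facts

**(F1)** Suppose adaptively chosen queries of $\ell_2$-sensitivities $\Delta_t$ are answered with Gaussian noise of variance $\sigma^2$ per coordinate, and let $\rho=\sum_t\Delta_t^2/(2\sigma^2)$. The answers are $(\rho+2\sqrt{\rho\log(1/\delta)},\delta)$-DP [Bun and Steinke, 2016]. In particular, they are $(1,\delta)$-DP if $\rho\le1/(9\log(e/\delta))$. Scalar queries answered with Laplace noise of variance $\sigma^2$ are $(\sqrt2\sum_t\Delta_t/\sigma,0)$-DP.

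**(F2)** Running a $(1,\delta)$-DP algorithm on a fraction $q$ of the data, sampled without replacement, is $((e-1)q,q\delta)$-DP [Balle et al., 2018].

**(F3)** Let $X_t\in[0,B]$ be adapted, with conditional means $\mu_t$. Each of the multiplicative Chernoff bounds
$$\sum X_t\le(1+\nu)\sum\mu_t+\frac{2B}{\nu}\log\frac1\beta,\qquad \sum\mu_t\le(1+\nu)\sum X_t+\frac{2B}{\nu}\log\frac1\beta$$
holds with probability $1-\beta$. They also hold for sampling without replacement, with $\mu_t$ the population mean [Hoeffding, 1963].

**(F4)** Let a class of classifiers have growth function $\Pi$, and put $\Gamma=\log(4\Pi(2n)/\beta)/n$. With probability $1-\beta$ over $n$ examples, every member with empirical error $\hat e$ has test error at most $\hat e+2\sqrt{\hat e\Gamma}+4\Gamma$ [Boucheron et al., 2005, Section 5.1]. This is at most $(1+\nu)\hat e+O(\Gamma)$.

**(F5)** Let $\mathcal P$ be a closed convex set of probability vectors in $\mathbb R^n$, and let $v_1,\dots,v_M\in[-1,1]^n$. If $p^{j}$ minimizes $\nu\sum_{l<j}\langle p,v_l\rangle+\sum_ip_i\log p_i$ over $\mathcal P$, then [Shalev-Shwartz, 2012]
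$$\sum_j\langle p^{j},v_j\rangle\le\min_{p\in\mathcal P}\sum_j\langle p,v_j\rangle+\frac{\log n}{\nu}+\nu M.$$

## 4 Private Triply Stochastic Classification

We first describe the gradient method and then the learner that calls it.

### 4.1 Private Triply Stochastic Gradient

The three sources of randomness are a subsample of the data, the features and the privacy noise. The subsample is drawn once. The other two are drawn in every iteration.

**Stochastic Functional Gradients.** Let $n=\lfloor\varepsilon m/4\rfloor$. We sample $2n$ examples without replacement and split them into a training set, relabeled $(x_i,y_i)_{i\le n}$, and a validation set. We smooth the hinge loss to
$$\ell(z)=\begin{cases}0&z\ge1,\\ (1-z)^2/(2\nu)&1-\nu\le z\le1,\\ 1-z-\nu/2&z\le1-\nu.\end{cases}$$
This function is convex and satisfies $\ell\le H\le\ell+\nu/2$. Its derivative lies in $[-1,0]$ and is $(1/\nu)$-Lipschitz. For a probability vector $p$ on the training set, put
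$$F_p(f)=\sum_ip_i\ell(y_if(x_i)),\qquad H_p(f)=\sum_ip_iH(y_if(x_i)).$$
The functional gradient of $F_p$ at the iterate $f_t$ is
$$\xi_t=\sum_ip_i\ell'(y_if_t(x_i))\,y_i\,k(x_i,\cdot).$$
It belongs to $\mathcal H$ even when $f_t$ does not.

**Random Feature Approximation.** We draw a fresh feature $\phi_t=\phi_{\omega_t}$ and compute the scalar
$$q_t=\sum_ip_i\ell'(y_if_t(x_i))\,y_i\,\phi_t(x_i).\tag2$$
Conditionally on the past,
$$\mathbb E[q_t\phi_t(x)]=\xi_t(x),\qquad \mathbb E[q_t^2]=\|\xi_t\|_{\mathcal H}^2.\tag3$$

**Update Rules.** Let $z_t$ be independent centered noise of variance $\sigma^2$. It is Gaussian when $\delta>0$ and Laplace when $\delta=0$. Starting from $f_1=h_1=0$, the iterate and its twin are
$$f_{t+1}=f_t-\gamma(q_t+z_t)\phi_t,\qquad h_{t+1}=h_t-\gamma\xi_t.\tag4$$
The twin is not private and appears only in the analysis. The parameters are
$$\gamma=\frac{\nu^2}8,\qquad T=\Big\lceil\frac{4R^2}{\nu^3}\Big\rceil,\qquad \sigma^2=\frac1{\gamma T},\qquad M=\Big\lceil\frac{2}{\nu^2}\log\frac{4n}\beta\Big\rceil .$$

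### 4.2 Algorithm

Algorithm 1 implements (4), and Algorithm 2 is the full learner. It has three steps.

1. **Cap the weights.** No example receives weight above $1/K$, which limits its influence on (2).
2. **Boost.** Algorithm 1 is called $M$ times. Its outputs are clipped to $[-1,1]$ and averaged.
3. **Select.** The cap and a threshold are chosen privately on the validation set.

The caps are the integers $K_a=\lceil \bar K(1+\nu)^a\rceil$ for $a=0,1,\dots$, where
$$\bar K=\frac7\sigma\sqrt{\frac{MT\log(e/\delta)}\nu}\quad(\delta>0),\qquad\qquad \bar K=\frac{5MT}{\nu\sigma}\quad(\delta=0).\tag5$$
The thresholds are $\mathcal B=\nu\mathbb Z\cap[-1,1]$. We set $\mathrm{sgn}(0)=1$.

> **Algorithm 1: PTSG Inner$(p)$**
> 1. Store $f_1(x_i)=0$ for $i\le n$.
> 2. For $t=1,\dots,T$:
>    - Sample $\omega_t$ and $z_t$, and compute $q_t$ by (2).
>    - Set $a_t=-\gamma(q_t+z_t)$.
>    - Update the stored values by $f_{t+1}(x_i)=f_t(x_i)+a_t\phi_t(x_i)$.
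> 3. Return $\bar f=\frac1T\sum_{t\le T}f_t=\sum_t(1-t/T)a_t\phi_t$.

> **Algorithm 2: PTSG Train**
> 1. Draw the training and validation sets. Let $\mathcal C$ contain the two constant classifiers.
> 2. For each cap $K=K_a\le n$:
>    - For $j=1,\dots,M$, set $p_i^{j}=\min\{1/K,\ \lambda\exp(-\nu\sum_{l<j}y_ig_l(x_i))\}$, with $\lambda$ chosen so that the weights sum to one. Then set $g_j=\mathrm{clip}(\mathrm{Inner}(p^{j}))$.
>    - Let $G=\frac1M\sum_jg_j$, and add $\mathrm{sgn}(G-b)$ to $\mathcal C$ for each $b\in\mathcal B$.
> 3. Return $\hat\psi\in\mathcal C$ with probability proportional to $\exp(-\tfrac12\,\#\text{validation mistakes})$.

**Remark 1.** There are $O(\Lambda)$ caps, and the weights can be found by sorting. Training therefore uses $O(\varepsilon mR^2\Lambda^2)$ feature evaluations and $\tilde O(\varepsilon mR^2)$ other operations. The model consists of a threshold and $MT=O(R^2\Lambda)$ coefficients with their features. The features are independent of the data and may be public.

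## 5 Theoretical Guarantees

The analysis has two parts. We first show that Algorithm 1 stays close to its twin and minimizes any weighted hinge loss to constant precision. We then show that Algorithm 2 turns this precision into a fast rate. One assumption is needed, and Fourier features satisfy it.

**Assumption 1 (Bound of random features).** The kernel has a random feature representation with $|\phi_\omega(x)|\le\sqrt2$.

Any other uniform bound reduces to this one by rescaling $k$ and $R$. The proofs are in the Appendix.

**Theorem 1.** *Under Assumption 1, for every training set and every $p$, Algorithm 1 satisfies:*

1. $\sum_{t\le T}\mathbb E\|\xi_t\|_{\mathcal H}^2\le3/\gamma$.
2. $\mathbb E|f_t(x)-h_t(x)|^2\le\nu^2$ *for all $x$ and $t\le T$.*
3. $\mathbb E H_p(\bar f)\le H_p(u)+\nu\|u\|_{\mathcal H}^2/R^2+2\nu$ *for all $u\in\mathcal H$.*

**Remark 2.** The bound in part 2 does not grow with $T$. By (3), a feature adds variance in proportion to $\|\xi_t\|_{\mathcal H}^2$, and the loss falls in proportion to the same quantity. The initial loss thus pays for all the feature variance. For this reason we measure stationarity at the iterate, whereas Geng et al. [2019] measure it at the twin.

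Let $c_\nu=\dfrac{(1+\nu)^5}{2(1-9\nu)}$. Then $c_\nu<1$, and $c_\nu\to1/2$ as $\nu\to0$.

**Theorem 2.** *Under Assumption 1, PTSG is $(\varepsilon,\delta)$-DP and uses $O(\varepsilon mR^2\Lambda^2)$ feature evaluations. For $\delta>0$, with probability at least $1-\beta$,*
$$\mathrm{err}(\hat\psi)\le c_\nu L^*+O\!\left(\frac{R^2\big(\Lambda^2+\sqrt{\Lambda\log(e/\delta)}\big)}{\varepsilon m}\right).\tag6$$
*For $\delta=0$, the same holds with excess term $O\big((R^3\Lambda+R^2\Lambda^2)/(\varepsilon m)\big)$.*

**Remark 3.** Bound (6) implies (1), since $R^2/(\varepsilon m)\le R/\sqrt{\varepsilon m}$ whenever (1) is not vacuous. No term of order $m^{-1/2}$ appears because a good threshold halves the hinge bound on the error. The resulting slack absorbs the sampling fluctuations.

**Theorem 3.** *For a radial kernel on $\mathbb R^d$, PTSG with the features of Appendix C has the privacy and error guarantees of Theorem 2. It trains in $\tilde O(\varepsilon m(d+R^2))$ time and predicts in $\tilde O(d+R^2)$ time.*

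**Remark 4.** Theorem 1 needs only second moments, so a pool of pairwise independent features suffices. Such a pool can be evaluated with two Hadamard transforms.

The output of PTSG need not be the sign of a function in $\mathcal H$. The same is true of the kernel algorithm of Bassily et al. [2022a]. For linear predictors, the noiseless twin can be stored explicitly and perturbed once, and the output is a halfspace.

**Theorem 4.** *Let $k(x,x')=\langle x,x'\rangle$ on the unit ball of $\mathbb R^d$, and let $\delta>0$. There is an $(\varepsilon,\delta)$-DP algorithm that runs in $O(\varepsilon md)$ time and returns a classifier $\mathrm{sgn}(\langle w,x\rangle-b)$ satisfying (6) with probability at least $1-\beta$.*

## 6 Lower Bounds and Analysis

We assess the algorithms by comparing them with lower bounds. Part 1 below is a standard argument, included for completeness (compare [Nguyen et al., 2020]).

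**Theorem 5.** *There is an absolute constant $c>0$ such that the following hold for all $R\ge8$.*

1. *Take the Gaussian kernel, or the linear kernel with $d\ge R^2$, and let $\delta\le\varepsilon$. Every $(\varepsilon,\delta)$-DP learner has expected error at least $c\min\{1,R^2/(\varepsilon m)\}$ on some distribution with $L^*=0$.*
2. *For each $\alpha\le1/32$ there is a feature representation satisfying Assumption 1 with the following property. Consider a learner, private or not, that sees the labels of any number of examples and accesses their inputs through $Q$ adaptive feature evaluations. Suppose its expected error is at most $4\alpha$ whenever some $u$ with $\|u\|_{\mathcal H}\le R$ has expected hinge loss at most $\alpha$. Then*
$$Q\ge \frac{cR^4}{\alpha\log(1/\alpha)}.$$

Part 1 shows that the excess term in (6) is optimal up to logarithms.

To compare with part 2, take $\beta=\alpha$ and choose $\varepsilon m=\tilde\Theta(R^2/\alpha)$ so that the excess term in (6) is at most $\alpha$. PTSG then has expected error at most $3\alpha$ and uses $\tilde O(R^4/\alpha)$ evaluations. In the worst case, approximate DP therefore costs only logarithmic factors in feature evaluations. This lower bound concerns methods that work for general random features. It does not exclude faster algorithms for a particular kernel.

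## 7 Conclusion

We have answered the running-time question of Bassily, Mohri and Suresh with private linear and kernel classifiers that are faster and have a stronger error guarantee. The kernel algorithm treats privacy noise as a third source of randomness in a functional gradient, and controls its distance from a non-private twin through a stationarity bound. Under approximate DP, its excess term and its number of feature evaluations are nearly optimal. Under pure DP, our excess term is larger by a factor of $R$, and we do not know whether a polynomial-time algorithm can avoid this factor.

## Appendix A. Proof of Theorem 1

**Part 1.** Smoothness of $\ell$ and the bound $\phi_t^2\le2$ give
$$F_p(f_{t+1})\le F_p(f_t)-\gamma(q_t+z_t)q_t+\frac{\gamma^2}\nu(q_t+z_t)^2.$$
Take expectations, and use (3) and $\gamma/\nu\le1/2$:
$$\mathbb EF_p(f_{t+1})\le\mathbb EF_p(f_t)-\frac\gamma2\mathbb E\|\xi_t\|_{\mathcal H}^2+\frac{\gamma\sigma^2}2.$$
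We have $F_p(f_1)\le1$, $F_p\ge0$ and $\gamma T\sigma^2=1$. Summing over $t$ gives $\frac\gamma2\sum_t\mathbb E\|\xi_t\|_{\mathcal H}^2\le\frac32$.

**Part 2.** By (4),
$$f_t(x)-h_t(x)=-\gamma\sum_{s<t}\big[(q_s+z_s)\phi_s(x)-\xi_s(x)\big].$$
By (3), the summands are martingale differences with second moments at most $2(\mathbb E\|\xi_s\|_{\mathcal H}^2+\sigma^2)$. Part 1 now gives
$$\mathbb E|f_t(x)-h_t(x)|^2\le2\gamma^2\Big(\frac3\gamma+\frac1\gamma\Big)=\nu^2.$$

**Part 3.** Convexity of $\ell$, the reproducing property and $|\ell'|\le1$ give
$$F_p(f_t)-F_p(u)\le\sum_ip_i\ell'(y_if_t(x_i))y_i\big(f_t(x_i)-u(x_i)\big)\le\langle\xi_t,h_t-u\rangle_{\mathcal H}+\sum_ip_i|f_t(x_i)-h_t(x_i)|.$$
The last sum has expectation at most $\nu$ by part 2. Expanding $\|h_{t+1}-u\|_{\mathcal H}^2$ and telescoping yields
$$\sum_t\langle\xi_t,h_t-u\rangle_{\mathcal H}\le\frac{\|u\|_{\mathcal H}^2}{2\gamma}+\frac\gamma2\sum_t\|\xi_t\|_{\mathcal H}^2.$$
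By Jensen's inequality and part 1,
$$\mathbb EF_p(\bar f)-F_p(u)\le\frac{\|u\|_{\mathcal H}^2}{2\gamma T}+\frac3{2T}+\nu\le\frac{\nu\|u\|_{\mathcal H}^2}{R^2}+\frac{3\nu}2.$$
The inequalities $\ell\le H\le\ell+\nu/2$ finish the proof. ∎

## Appendix B. Proof of Theorem 2

Lemma 1 in Appendix F handles subsampling and selection, so we analyze the construction of $\mathcal C$. The number of evaluations was counted in Remark 1.

**Privacy.** Fix the features and all earlier noisy answers. This fixes the functions $f_t$ and $g_l$. Replace training example $i$, and let $p,p'$ be the weights before and after.

The weights of the other examples change only through $\lambda$, so they all move in the same direction. Their total absolute change is therefore $|p_i-p_i'|$. Hence $q_t$ changes by at most
$$\sqrt2\big(|p_i-p_i'|+p_i+p_i'\big)\le\frac{2\sqrt2}K\le\frac3K.$$

Each cap makes $MT$ queries. Also $\sum_aK_a^{-2}\le1/(\nu\bar K^2)$ and $\sum_aK_a^{-1}\le(1+\nu)/(\nu\bar K)$. With (5), the Gaussian case has
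$$\rho\le\frac{9MT}{2\nu\bar K^2\sigma^2}\le\frac1{9\log(e/\delta)}.$$
The Laplace case has total privacy loss at most $3\sqrt2(1+\nu)/5\le1$. By (F1), the list $\mathcal C$ is $(1,\delta)$-DP. By Lemma 1, PTSG is $(\varepsilon,\delta)$-DP.

**Boosting.** Write $\mathrm{OPT}_p(k)=\min_{\|u\|_{\mathcal H}\le R}H_p(u)$. The only accuracy property of Algorithm 1 that we use is
$$\mathbb EH_p(\bar f)\le\mathrm{OPT}_p(k)+5\nu,\tag7$$
which follows from Theorem 1.

Condition on the training set, and let $L_1$ be its smallest average hinge loss over $\|u\|_{\mathcal H}\le R$. Let $K$ be the first $K_a$ that is at least $nL_1/(1-9\nu)$. Then
$$K\le\bar K+1+\frac{1+\nu}{1-9\nu}\,nL_1.\tag8$$
We claim that, with probability $1-\beta/4$, some member of $\mathcal C$ makes at most $K/2$ training mistakes. If $K>n$, a constant classifier does. Assume now that $K\le n$.

Let $\mathcal P$ be the set of probability vectors with entries at most $1/K$. Every $p\in\mathcal P$ has $\mathrm{OPT}_p(k)\le nL_1/K\le1-9\nu$. Put $v_j=(y_ig_j(x_i))_{i\le n}$. Since $y\,\mathrm{clip}(f)\ge1-H(yf)$, inequality (7) shows that $\langle p^j,v_j\rangle$ has conditional mean at least $4\nu$.

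These inner products lie in $[-1,1]$. By the Azuma–Hoeffding inequality, their average is at least $3\nu$, except with probability $e^{-\nu^2M/2}\le\beta/4$. The KKT conditions show that $p^j$ is the minimizer in (F5). Since $(\log n)/\nu\le\nu M$, we obtain
$$\min_{p\in\mathcal P}\sum_ip_iy_iG(x_i)\ge\nu.\tag9$$

**Threshold.** Let $\zeta_i=y_iG(x_i)$, and let $\theta$ be the $K$-th smallest of these numbers. By (9), the $K$ smallest have average at least $\nu$. Thus $\nu\le\theta\le1$ and
$$\sum_i(\theta-\zeta_i)_+\le K(\theta-\nu).$$
Draw $b$ uniformly from $[-\theta+\nu/2,\ \theta-\nu/2]$. Then
$$\sum_i\Pr[\zeta_i\le y_ib+\nu/2]\le\sum_i\frac{(\theta-\zeta_i)_+}{2\theta-\nu}\le\frac K2.$$
For some $b$, therefore, all but $K/2$ examples satisfy $y_i(G(x_i)-b)>\nu/2$. Rounding $b$ to the nearest multiple of $\nu$ gives a member of $\mathcal B$ that classifies these examples correctly. This proves the claim.

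**Generalization.** Condition on all the features, which are independent of the data. For each cap, the possible classifiers are described by $P=MT+1$ real parameters, namely the coefficients and the threshold.

On $2n$ points, the signs of $4nM$ affine functions of these parameters determine which piece of each clipping map is active. Given those pieces, $2n$ further affine functions determine the labels. Any $r$ affine functions on $\mathbb R^P$ have at most $(r+1)^P$ binary sign patterns. Summing over the caps and including the constants gives
$$\Pi(2n)\le2+O(\Lambda)(4nM+1)^{2P},$$
so $\log\Pi(2n)=O(R^2\Lambda^2)$.

By the claim, (F4) and (8), with probability $1-\beta/2$,
$$\min_{\psi\in\mathcal C}\mathrm{err}(\psi)\le\frac{(1+\nu)^2}{2(1-9\nu)}L_1+O\Big(\frac{\bar K+R^2\Lambda^2}n\Big).$$
Lemma 1 contributes a further factor $(1+\nu)^3$, an additive term $O(R\Lambda/n)$ and failure probability $\beta/2$. Finally, $n\ge\varepsilon m/8$. By (5), $\bar K=O(R^2\sqrt{\Lambda\log(e/\delta)})$ when $\delta>0$, and $\bar K=O(R^3\Lambda)$ when $\delta=0$. ∎

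## Appendix C. Proof of Theorem 3

**The pool.** Let $N$ be the smallest power of two with $N\ge d$ and $N\ge10R^2\nu^{-2}\log(2eN)$. Then $N=\tilde O(d+R^2)$. Pad the inputs with zeros to length $N$, and let $W$ be the $\pm1$ Walsh–Hadamard matrix. Each call to Algorithm 1 draws the following objects afresh and independently.

- Draw a diagonal matrix $\Sigma$ of random signs and uniform angles $\theta_1,\dots,\theta_N$. With $\tilde x=W\Sigma x/\sqrt N$, define the isometry
$$Ux=(\tilde x_l\cos\theta_l,\ \tilde x_l\sin\theta_l)_{l\le N}\in\mathbb R^{2N}.$$
- For each $l\le2N$, draw a random sign $\chi_l$ and a uniform vector $b_l\in\{0,1\}^{\log_2N}$. For $v\in\{0,1\}^{\log_2N}$, define $r_v\in\{\pm1\}^{2N}$ by $r_{v,l}=\chi_l(-1)^{\langle b_l,v\rangle}$.
- For each $v$, draw a scale $s_v$ and a uniform phase $\vartheta_v$.

The pool consists of the $N$ features
$$\phi_v(x)=\sqrt2\cos\big(s_v\langle r_v,Ux\rangle+\vartheta_v\big).$$
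Algorithm 1 samples its features uniformly from the pool, with replacement.

One Hadamard transform computes $Ux$. Adding $\chi_l(Ux)_l$ to bucket $b_l$ and applying a second transform computes all the products $\langle r_v,Ux\rangle$. The whole pool thus costs $O(N\log N)$ per example, which gives the stated times.

The features are bounded by $\sqrt2$ and independent of the data. By Appendix B, it remains only to verify (7).

**Changing the kernel.** For $v\ne v'$, the pair $(r_{v,l},r_{v',l})$ is uniform on $\{\pm1\}^2$, independently over $l$. Given $U$, the features are therefore identically distributed and pairwise independent. Their kernel is
$$k_U(x,x')=\mathbb E_s\prod_{l\le2N}\cos\big(s\,(U(x-x'))_l\big).$$
Lemma 2 in Appendix G, applied to $s(x-x')$, gives $\mathbb E|k_U(x,x')-k(x,x')|\le\nu^2/R^2$.

For any kernel, the minimax theorem gives
$$\mathrm{OPT}_p(k)=\max_{0\le\mu\le p}\Big[\sum_i\mu_i-R\Big(\sum_{i,i'}\mu_i\mu_{i'}y_iy_{i'}k(x_i,x_{i'})\Big)^{1/2}\Big].$$
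Using $|\sqrt A-\sqrt B|\le\sqrt{|A-B|}$ and Jensen's inequality, we get
$$\mathbb E\,\mathrm{OPT}_p(k_U)\le\mathrm{OPT}_p(k)+R\Big(\sum_{i,i'}p_ip_{i'}\mathbb E|(k_U-k)(x_i,x_{i'})|\Big)^{1/2}\le\mathrm{OPT}_p(k)+\nu.\tag{10}$$

**Passing to the pool.** Condition on $U$, and let $u=\sum_ic_ik_U(x_i,\cdot)$ attain $\mathrm{OPT}_p(k_U)$. Define
$$\hat k(x,x')=\frac1N\sum_v\phi_v(x)\phi_v(x'),\qquad \hat u=\sum_ic_i\hat k(x_i,\cdot).$$
Since $\mathbb E\hat k=k_U$, the squared norm of $\hat u$ in the RKHS of $\hat k$ has mean at most $R^2$.

Moreover, $\hat u(x)$ is the average of the pairwise independent variables $\phi_v(x)\sum_ic_i\phi_v(x_i)$. Each has mean $u(x)$ and second moment at most $2R^2$. Hence
$$\mathbb E|\hat u(x)-u(x)|\le\sqrt{2R^2/N}\le\nu.$$

Given the pool, apply Theorem 1 to $\hat k$ and $\hat u$, and then average over the pool. Since $H$ is 1-Lipschitz, this gives $\mathbb E[H_p(\bar f)\mid U]\le\mathrm{OPT}_p(k_U)+4\nu$. Together with (10), this proves (7). ∎

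## Appendix D. Proof of Theorem 4

We combine the threshold step with output perturbation [Jain and Thakurta, 2014] of one-pass gradient descent [Wu et al., 2017]. The subsampling and selection are those of Algorithm 2. Set
$$s=\frac\nu{\sqrt{2\log(8n/\beta)}},\qquad \eta=\min\Big\{\frac{\nu^2}2,\ \frac s{5\sqrt{\log(e/\delta)}}\Big\}.$$
Let $\ell_t(w)=\ell(y_t\langle w,x_t\rangle)$ and $w_1=0$. Let $w_{t+1}$ be the projection of $w_t-\eta\nabla\ell_t(w_t)$ onto the ball of radius $R$. Put $\bar w=\frac1n\sum_{t\le n}w_t$ and $w=\bar w+\mathcal N(0,s^2I)$. The candidates are $\mathrm{sgn}(\langle w,\cdot\rangle-b)$ for $b\in\mathcal B$. The total time is $O(nd)$.

**Privacy.** Each $\ell_t$ is convex and $(1/\nu)$-smooth, and $\eta\le2\nu$, so every update map is nonexpansive. Replacing one example therefore moves every iterate, and hence $\bar w$, by at most $2\eta$. Fact (F1) applies with $\rho=2\eta^2/s^2\le1/(9\log(e/\delta))$, and Lemma 1 gives privacy.

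**Accuracy.** The gradient descent regret bound and the inequality $(\ell')^2\le2\ell/\nu$ give
$$\sum_t\ell_t(w_t)\le nL_1+\frac{R^2}{2\eta}+\frac\nu2\sum_t\ell_t(w_t).$$
The losses are at most $2R$. By (F3) and convexity, with probability $1-\beta/4$,
$$\mathbb E_{x,y}\,\ell(y\langle\bar w,x\rangle)\le(1+\nu)^2L_1+O\Big(\frac{R^2}{\eta n}+\frac{R\Lambda}n\Big).$$

For each $x$, we have $\Pr[|\langle w-\bar w,x\rangle|>\nu]\le\beta/(4n)$. By Markov's inequality, with probability $1-\beta/4$, the inputs for which this event occurs have mass at most $1/n$.

For $b$ uniform on $[-1+2\nu,\,1-2\nu]$ and any real $\zeta$,
$$\Pr[\zeta\le yb+3\nu/2]\le\frac{(1-\nu/2-\zeta)_+}{2(1-2\nu)}\le\frac{\ell(\zeta)}{2(1-2\nu)}.$$
Take $\zeta=y\langle\bar w,x\rangle$. The slack $3\nu/2$ covers both the noise and the rounding of $b$ to $\mathcal B$. Some candidate therefore has error at most
$$\frac{\mathbb E_{x,y}\,\ell(y\langle\bar w,x\rangle)}{2(1-2\nu)}+\frac1n.$$
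Lemma 1 and the bound $1/\eta=O(\sqrt{\Lambda\log(e/\delta)})$ give (6). ∎

## Appendix E. Proof of Theorem 5

**Part 1.** Choose $N+1=\lfloor R^2/2\rfloor$ points whose Gram matrix is at least $I/2$. Orthonormal points work for the linear kernel, and distant points work for the Gaussian kernel. Every labeling is then interpolated by a function of norm at most $R$.

Give $N$ of the points mass $\pi=\min\{1/N,\,1/(10\varepsilon m)\}$ each, and give the last point the remaining mass. Choose the labeling uniformly at random.

Outputs on neighboring samples differ by at most $e^\varepsilon-1+\delta\le3\varepsilon$ in total variation. Flipping the label of one of the $N$ points changes $m\pi$ examples in expectation, so it changes the output distribution by at most $0.3$. Each such point is thus misclassified with probability at least $0.35$, and the expected error is at least $0.35N\pi$.

**Part 2.** Put $\tau=4/R$, $D=\lceil R^2\log(1/\alpha)\rceil$ and $\pi=16\alpha\le1/2$. The inputs lie in $\{\pm1\}^{2D}$, and a feature is a uniformly chosen coordinate. We let the learner choose its coordinates freely, and assume that it never repeats a query.

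Draw $b$ uniformly from $\{\pm1\}^D$. Each example has a uniform label $y$, and is independently *rare* with probability $\pi$ and *common* otherwise. Given the type and the label, the coordinates of $yx$ are independent, with these means:

| Type | Coordinate $j\le D$ | Coordinate $D+j$ |
|---|---|---|
| Common | $\tau$ | $0$ |
| Rare | $0$ | $\tau b_j$ |

The function $u(x)=\frac2{\tau D}\sum_{j\le D}(x_j+b_jx_{D+j})$ has RKHS norm $4/\tau=R$. For either type, $yu(x)$ has mean $2$. Hoeffding's inequality gives
$$\Pr[yu(x)\le2-t]\le e^{-t^2\tau^2D/16}\le\alpha^{t^2}.$$
The expected hinge loss of $u$ is therefore at most $\int_1^\infty\alpha^t\,dt\le\alpha$.

*Many queries must reach rare examples.* Let $Q_r$ be the number of such queries. Condition on the types, the labels, the learner's coins and the answers so far. The posterior of $b$ is a product distribution. Let $\mu_j$ be the posterior mean of $b_j$.

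Only a query to coordinate $D+j$ of a rare example changes $\mu_j$. An answer $yx_{D+j}=\chi$ sends it to $(\mu_j+\tau\chi)/(1+\tau\mu_j\chi)$, a change of at most $2\tau$. Posterior means are martingales, so at the end
$$\mathbb E\sum_j\mu_j^2\le4\tau^2\,\mathbb EQ_r.$$

Under the final posterior, a rare test point with label $y$ has independent coordinates, with means $0$ in the first half and $y\tau\mu_j$ in the second. For either label, this law has KL divergence at most $\tau^2\sum_j\mu_j^2$ from the uniform law. By Pinsker's inequality, the total variation distance $V$ between the two laws satisfies
$$\mathbb EV\le\sqrt{8\tau^4\,\mathbb EQ_r}.$$
Any classifier has expected error at least $\pi(1-\mathbb EV)/2$. Error at most $4\alpha$ forces $\mathbb EV\ge1/2$, and hence
$$\mathbb EQ_r\ge\frac1{32\tau^4}.\tag{11}$$

*Rare examples are hard to find.* Fix $b$ and an example $i$, and let $N_i\le2D$ count the queries to it. Let $\mathbb P_1$ and $\mathbb P_0$ be the laws of the history when this example is rare and common, respectively.

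Their likelihood ratio $Z$ is a $\mathbb P_0$-martingale that changes only at queries to example $i$. Each change multiplies it by a factor that is at most $2$, has mean $1$ and has variance at most $2\tau^2$. Stop $Z$ when it first reaches $2$ or more, and let $E$ be the event that this happens. Then
$$\mathbb P_0(E)\le\mathbb E_0(Z_{\rm stop}-1)^2\le8\tau^2\,\mathbb E_0N_i,\qquad \mathbb P_1(E)\le4\,\mathbb P_0(E).$$
Queries issued before stopping are issued while $Z<2$, so their expected number under $\mathbb P_1$ is at most $2\mathbb E_0N_i$. It follows that
$$\mathbb E_1N_i\le2\mathbb E_0N_i+2D\,\mathbb P_1(E)\le(2+64D\tau^2)\,\mathbb E_0N_i.$$

We also have $(1-\pi)\sum_i\mathbb E_0N_i\le Q$. Summing over $i$ and averaging over $b$ gives
$$\mathbb EQ_r\le2\pi(2+64D\tau^2)\,Q.$$
Since $D\tau^2\le16\log(1/\alpha)+1$, comparison with (11) proves the bound. ∎

## Appendix F. Lemma 1

**Lemma 1.** *Suppose $k(x,x)\le2$, and a $(1,\delta)$-DP procedure maps the training set to a list $\mathcal C$ of $O(\Lambda)$ classifiers. With the subsampling and selection of Algorithm 2, the resulting learner is $(\varepsilon,\delta)$-DP. With probability $1-\beta/2$, both of the following hold:*
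$$L_1\le(1+\nu)L^*+O(R\Lambda/n),\qquad \mathrm{err}(\hat\psi)\le(1+\nu)^2\min_{\psi\in\mathcal C}\mathrm{err}(\psi)+O(\Lambda/n).$$

**Proof.** The selection is the exponential mechanism [McSherry and Talwar, 2007], which is $(1,0)$-DP in the validation set. The two sets are disjoint, so the procedure is $(1,\delta)$-DP on their union. Fact (F2) with $q=2n/m\le\varepsilon/2$ proves privacy.

For the first inequality, condition on $S$ and fix the function that attains $L^*$. Its hinge losses are at most $3R$. Apply (F3) to the training subsample, with failure probability $\beta/4$.

For the second inequality, we do not condition on $S$. The validation set is then i.i.d. and independent of $\mathcal C$. Apply both bounds of (F3) to every candidate, with total failure probability $\beta/6$. Except with probability $\beta/12$, the selected candidate makes at most $2\log(12|\mathcal C|/\beta)$ more validation mistakes than the best one. Chaining these three bounds gives the claim. ∎

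## Appendix G. Lemma 2

**Lemma 2.** *For the random isometry $U$ of Appendix C and every $x\in\mathbb R^d$,*
$$\mathbb E\Big|\prod_{l\le2N}\cos((Ux)_l)-e^{-\|x\|^2/2}\Big|\le\frac{10\log(2eN)}N.$$

**Proof.** Assume $r=\|x\|>0$. Write $X$ for the product and put $\kappa=\|\tilde x\|_\infty^2/r^2$. Hoeffding's inequality gives $\Pr[N\kappa>t]\le2Ne^{-t/2}$, so $\mathbb E\kappa\le2\log(2eN)/N$. It suffices to show that, given $\Sigma$,
$$\mathbb E|X-e^{-r^2/2}|\le5\kappa.$$

Suppose first that $\|\tilde x\|_\infty\le1$. For $|a|\le1$ we have $-a^2/2-a^4/8\le\log\cos a\le-a^2/2$. The coordinates of $Ux$ have squares summing to $r^2$ and fourth powers summing to at most $\kappa r^4$. Therefore
$$0\le e^{-r^2/2}-X\le\kappa r^4e^{-r^2/2}/8\le\kappa.$$

Suppose next that $\|\tilde x\|_\infty>1$. For a uniform angle $\theta$,
$$\mathbb E\cos^2(a\cos\theta)=\frac{1+J_0(2a)}2,$$
where $J_0$ is the Bessel function. Its power series gives $J_0(2a)\le1-3a^2/4$ for $|a|\le1$. The classical bound $|J_0(t)|\le\sqrt{2/(\pi|t|)}$ gives $J_0(2a)\le3/5$ for $|a|\ge1$. Thus
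$$\mathbb E|\cos(a\cos\theta)|\le\sqrt{1-\min(a^2,1)/5}\le e^{-\min(a^2,1)/10}.$$
In this case $\sum_l\min(\tilde x_l^2,1)\ge1/\kappa$ and $r^2\ge1/\kappa$. Independence of the angles gives
$$\mathbb E|X|+e^{-r^2/2}\le e^{-1/(10\kappa)}+e^{-1/(2\kappa)}\le12\kappa/e\le5\kappa.\qquad∎$$

## References

- [Ailon and Chazelle, 2006] Approximate nearest neighbors and the fast Johnson–Lindenstrauss transform. *STOC*.
- [Arora et al., 2022] R. Arora, R. Bassily, C. Guzmán, M. Menart, E. Ullah. Differentially private generalized linear models revisited. *NeurIPS*.
- [Balle et al., 2018] B. Balle, G. Barthe, M. Gaboardi. Privacy amplification by subsampling: tight analyses via couplings and divergences. *NeurIPS*.
- [Bassily et al., 2022a] R. Bassily, M. Mohri, A. T. Suresh. Differentially private learning with margin guarantees. *NeurIPS*. arXiv:2204.10376.
- [Bassily et al., 2022b] R. Bassily, M. Mohri, A. T. Suresh. Open problem: better differentially private learning algorithms with margin guarantees. *COLT*.
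- [Boucheron et al., 2005] S. Boucheron, O. Bousquet, G. Lugosi. Theory of classification: a survey of some recent advances. *ESAIM: Probability and Statistics*.
- [Bun and Steinke, 2016] Concentrated differential privacy: simplifications, extensions, and lower bounds. *TCC*.
- [Bun et al., 2020] M. Bun, M. Carmosino, J. Sorrell. Efficient, noise-tolerant, and private learning via boosting. *COLT*.
- [Chaudhuri et al., 2011] K. Chaudhuri, C. Monteleoni, A. Sarwate. Differentially private empirical risk minimization. *JMLR*.
- [Cotter et al., 2013] A. Cotter, S. Shalev-Shwartz, N. Srebro. Learning optimally sparse support vector machines. *ICML*.
- [Dai et al., 2014] B. Dai, B. Xie, N. He, Y. Liang, A. Raj, M.-F. Balcan, L. Song. Scalable kernel methods via doubly stochastic gradients. *NIPS*.
- [Geng et al., 2019] X. Geng, B. Gu, X. Li, W. Shi, G. Zheng, H. Huang. Scalable semi-supervised SVM via triply stochastic gradients. *IJCAI*.
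- [Hoeffding, 1963] Probability inequalities for sums of bounded random variables. *JASA*.
- [Hsu et al., 2014] J. Hsu, A. Roth, T. Roughgarden, J. Ullman. Privately solving linear programs. *ICALP*.
- [Jain and Thakurta, 2014] (Near) dimension independent risk bounds for differentially private learning. *ICML*.
- [Le et al., 2013] Q. Le, T. Sarlós, A. Smola. Fastfood: approximating kernel expansions in loglinear time. *ICML*.
- [McSherry and Talwar, 2007] Mechanism design via differential privacy. *FOCS*.
- [Nguyen et al., 2020] H. L. Nguyen, J. Ullman, L. Zakynthinou. Efficient private algorithms for learning large-margin halfspaces. *ALT*.
- [Pham and Pagh, 2013] Fast and scalable polynomial kernels via explicit feature maps. *KDD*.
- [Rahimi and Recht, 2007] Random features for large-scale kernel machines. *NIPS*.
- [Rubinstein et al., 2012] B. Rubinstein, P. Bartlett, L. Huang, N. Taft. Learning in a large function space: privacy-preserving mechanisms for SVM learning. *Journal of Privacy and Confidentiality*.
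- [Shalev-Shwartz, 2012] Online learning and online convex optimization. *Foundations and Trends in Machine Learning*.
- [Wang et al., 2025] E. Wang, Y. Zhu, Y.-X. Wang. Adapting to linear separable subsets with large-margin in differentially private learning. *ICML*.
- [Wu et al., 2017] X. Wu, F. Li, A. Kumar, K. Chaudhuri, S. Jha, J. Naughton. Bolt-on differential privacy for scalable stochastic gradient descent-based analytics. *SIGMOD*.
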